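\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sff}{\mathrm{I\!I}}
\newcommand{\sn}{s_\natural}
\newcommand{\Tmax}{T^{\max}}

\title{Template Optimization without Chaining:\\ A Short Convergence Proof on Low-Dimensional Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal drawn from a low-dimensional manifold can be estimated from a noisy observation by running gradient descent on that manifold. The main theorem of Yan et al.\ (2023) says that this method converges linearly within a basin whose radius is the inverse of the extrinsic curvature, and reaches an error governed by the intrinsic dimension. Their proof uses triangle comparison, nets for the tangent bundle, and chaining. We give a short proof of the full theorem, with the same basin and step size, that uses none of these. Both convergence claims follow from a single one-step inequality, which needs only Taylor's formula for geodesics. To control the noise, we bound the Gaussian widths of a geodesic ball and of its unit tangent vectors in terms of each other, and apply Gr\"onwall's inequality in the radius.
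\end{abstract}

\section{Introduction}

\emph{Families of signals with few degrees of freedom} are naturally modeled as $d$-dimensional submanifolds of $\R^D$, with $d$ much smaller than $D$. Matched filtering estimates such a signal by testing the observation against every member of a template bank, at a cost exponential in $d$. Template optimization (TpopT), studied by Yan et al.~\cite{yan}, improves a coarse template by Riemannian gradient descent instead. Its guarantee, Theorem~1 of \cite{yan}, is the subject of this paper.

The main difficulty is that the iterates depend on the noise. One therefore bounds the noise along all tangent spaces in the basin at once, and the bound must not involve $D$. Yan et al.\ pass from extrinsic to sectional curvature, apply Toponogov's theorem and hyperbolic trigonometry, build nets for the basin and its tangent bundle, and then chain. They obtain the two convergence claims from two separate differential inequalities, each using a Hessian bound. Covering and chaining also underlie Gaussian width bounds for the secants of a manifold \cite{iwen}. Subsequent work treats other algorithms, namely a graph-based optimizer \cite{wang} and local averaging \cite{shen}. We know of no other proof of the theorem itself.

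Our starting point is that nothing needs to be covered. A point of the basin is an integral of tangent vectors, and a tangent space is a Lipschitz function of its base point. So the tangent vectors control the Gaussian width of the basin, and the basin controls the Gaussian width of the tangent vectors, up to a term of order $\sqrt d$. Together these give a linear integral inequality. This paper contributes:
\begin{itemize}
\item A bound of order $\sigma\sqrt d$ on the tangential noise that uses no nets, no chaining and no intrinsic curvature.
\item One inequality for a gradient step that yields both convergence claims, with no Hessian and no differentiation of the distance function.
\item A complete proof of the theorem from these two estimates, with explicit numerical constants.
\end{itemize}

\section{Problem Formulation and Methods}

This section fixes the model and the algorithm, both taken from \cite{yan}. Let $S$ be a smooth, connected, complete $d$-dimensional submanifold of $\R^D$, without boundary and contained in the unit sphere. We observe
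\[
x=\sn+z,\qquad \sn\in S,\qquad z\sim\mathcal N(0,\sigma^2I_D).
\]
Completeness and unit signal amplitude are also the conventions of the proofs in \cite{yan}. Write $d_S$ for geodesic distance, $B(\sn,r)$ for the closed geodesic ball, and $P_s$ for the orthogonal projection of $\R^D$ onto $T_sS$. By completeness, the exponential map is defined everywhere, closed balls are compact, and any two points are joined by a minimizing geodesic.

\paragraph{Template Optimization.} The objective is $f(s)=-\ip{s}{x}$, whose Riemannian gradient is $-P_sx$. The gradient method with step size $\tau$ is
\begin{equation}\label{eq:gd}
s^{k+1}=G(s^k),\qquad G(s)=\exp_s(\tau P_sx).
\end{equation}

\section{Theory: Convergence from Extrinsic Estimates}

The size of the basin is set by how sharply geodesics bend in $\R^D$. We say that $S$ has \emph{extrinsic geodesic curvature at most $\kappa$} if $\|\ddot\gamma\|\le\kappa$ along every unit-speed geodesic $\gamma$ of $S$. The following is Theorem~1 of \cite{yan}, with values supplied for its constants.

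\begin{theorem}\label{thm:main}
Let $S$ have extrinsic geodesic curvature at most $\kappa$. Run \eqref{eq:gd} with $\tau=\frac1{64}$ from a point with $d_S(s^0,\sn)\le1/\kappa$, and put $\epsilon=\frac1{256}$.

If $\sigma\le 1/(2400\,\kappa\sqrt d)$, then with probability at least $1-e^{-32d}$, for all $k\ge0$,
\begin{equation}\label{eq:nbhd}
d_S(s^{k+1},\sn)\le(1-\epsilon)\,d_S(s^k,\sn)+13\,\sigma\sqrt d .
\end{equation}

If $\sigma\le1/(60\,\kappa\sqrt D)$, then with probability at least $1-e^{-D/2}$, the function $f$ has a unique minimizer $s^\star$ over $B(\sn,1/\kappa)$, and for all $k\ge0$,
\begin{equation}\label{eq:iter}
d_S(s^k,s^\star)\le(1-\epsilon)^k\,d_S(s^0,s^\star)\le3\,(1-\epsilon)^k\sqrt{f(s^0)-f(s^\star)} .
\end{equation}
In each case a single event works for all admissible $s^0$.
\end{theorem}

\paragraph{Interpretation: The Full Statement.} The basin, the step size and the orders of both noise thresholds are those of \cite{yan}. For the first inequality in \eqref{eq:iter}, the appendix of \cite{yan} has the same threshold and probability, with $\epsilon\approx2.3\times10^{-4}$. The noise bound printed in that appendix has leading term of order $\kappa\sigma\sqrt d$. Ours has no factor $\kappa$, which is what \eqref{eq:nbhd} requires.

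\paragraph{Proof Ideas.} Fix a target $q\in S$. Moving a fraction $\tau$ of the way from $s$ to $q$ along a minimizing geodesic shrinks the distance by the factor $1-\tau$. Taylor's formula shows that a gradient step lands close to that point, with a noise error proportional to $\|P_s(x-q)\|$. For $q=s^\star$, this error is a small multiple of $d_S(s,s^\star)$, because $x-s^\star$ is normal to $S$ at $s^\star$. For $q=\sn$, it is at most
\[
\Tmax=\max_{s\in B(\sn,1/\kappa)}\|P_sz\| .
\]
To bound $\Tmax$, we let the radius vary. For a standard Gaussian vector $g$, we show that $W(r)=\E\max_{s\in B(\sn,r)}\|P_sg\|$ satisfies
\[
W(r)\le2\sqrt5\,\Big(\sqrt d+\kappa\int_0^rW(t)\,dt\Big),\qquad 0\le r\le1/\kappa ,
\]
and so $W(1/\kappa)=O(\sqrt d)$.

Several ingredients are borrowed. The quantity $\Tmax$ and the use of the normality of $x-s^\star$ come from \cite{yan}. Estimates for chords and for the variation of tangent spaces, as in Lemma~\ref{lem:geo}, are standard \cite{nsw,blw}. Comparing a two-parameter Gaussian process with a sum of two linear ones is the method of Chevet and Gordon for Gaussian matrices; see \cite[Section~7.3]{vershynin}. Integrating a complexity bound along a flow has precedents in the study of continuous-depth networks \cite{emw,vialard}. What we add is the integral inequality for $W$ and the common treatment of the two targets. The appendices contain the whole proof.

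\section{Discussion and Limitations}

We have reproved the TpopT convergence theorem from two geometric lemmas and one Gaussian estimate, where the original argument uses nine lemmas and a chaining bound. One could shorten that argument by quoting Dudley's integral and a volume comparison theorem. That route would still need a curvature comparison and an entropy estimate, and the present proof removes both steps.

The constants in \eqref{eq:nbhd} are large, because Gr\"onwall's inequality exponentiates the factor $2\sqrt5$. For $\kappa$ near $1$, the leading constant in the noise bound of \cite{yan} is smaller than ours. Our comparison step also uses that the noise is Gaussian, as the theorem assumes, while chaining adapts directly to sub-Gaussian noise.

\appendix

\section{Overview}

Section~\ref{sec:iter} proves \eqref{eq:iter} and the two geometric lemmas. Section~\ref{sec:noise} bounds $\Tmax$, and Section~\ref{sec:nbhd} deduces \eqref{eq:nbhd}. No result of \cite{yan} is used.

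\paragraph{Normalization.} On the unit sphere, $f(s)$ differs from $\frac12\|s-x\|^2$ by a constant, and $P_ss=0$. We may therefore take
\[
f(s)=\tfrac12\|s-x\|^2,\qquad G(s)=\exp_s\big(\tau P_s(x-s)\big).
\]
We prove the theorem for these formulas without assuming that $S$ lies in a sphere. This allows us to dilate $S$, $x$ and $z$ by the factor $\kappa$. The dilation commutes with $G$, and it multiplies distances, $\sigma$ and $\sqrt{f(s^0)-f(s^\star)}$ by $\kappa$. So \textbf{from now on $\kappa=1$}. We abbreviate $B_r=B(\sn,r)$.

\paragraph{Gaussian Tools.} We use two textbook inequalities.

\begin{fact}[Concentration; {\cite[Chapter~2]{wainwright}}]\label{fact:conc}
If $g\sim\mathcal N(0,I_D)$ and $F:\R^D\to\R$ is $1$-Lipschitz, then $\mathbb P[F(g)>\E F(g)+t]\le e^{-t^2/2}$ for all $t\ge0$.
\end{fact}

\begin{fact}[Sudakov--Fernique; {\cite[Theorem~7.2.11]{vershynin}}]\label{fact:sf}
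Let $X,Y$ be centered Gaussian processes with continuous paths on a compact metric space. If $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max_iX_i\le\E\max_iY_i$.
\end{fact}

Fact~\ref{fact:sf} conceals no covering or chaining argument. It follows from one Gaussian integration by parts, applied to the soft maximum $\beta^{-1}\log\sum_ie^{\beta y_i}$ along an interpolation between $X$ and $Y$ \cite{chatterjee}.

\section{Proof of Result \eqref{eq:iter}}\label{sec:iter}

Let $\sigma\le1/(60\sqrt D)$. Fact~\ref{fact:conc}, applied to the norm with $t=\sqrt D$, gives $\|z\|\le2\sigma\sqrt D\le\frac1{30}$ with probability at least $1-e^{-D/2}$. So the second part of Theorem~\ref{thm:main} follows from this deterministic statement.

\begin{theorem}\label{thm:iter}
Suppose $\|z\|\le\frac1{30}$, and let $s^\star$ minimize $f$ over the compact set $B_1$. Then every $s\in B_1$ satisfies
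\[
G(s)\in B_1,\qquad d_S(G(s),s^\star)\le(1-\epsilon)\,d_S(s,s^\star),\qquad f(s)-f(s^\star)\ge\tfrac19\,d_S(s,s^\star)^2 .
\]
In particular, $s^\star$ is unique.
\end{theorem}

\begin{proof}
Since $\Tmax\le\|z\|\le\frac16$, Lemma~\ref{lem:step} gives $G(s)\in B_1$.

Put $n=x-s^\star$. Minimality gives $\|n\|\le\|z\|\le\frac1{30}$, so $\|s^\star-\sn\|\le\frac1{15}$. Since $d_S(s^\star,\sn)\le1$, Lemma~\ref{lem:geo}(b) gives $d_S(s^\star,\sn)\le\frac43\cdot\frac1{15}<\frac1{10}$. Thus $s^\star$ is an interior minimizer, and $P_{s^\star}n=0$. Also $r:=d_S(s,s^\star)\le1.1$.

By Lemma~\ref{lem:geo}(c), $\|P_sn\|=\|(P_s-P_{s^\star})n\|\le r/30$. Lemma~\ref{lem:step} with $q=s^\star$ now yields
\[
d_S(G(s),s^\star)\le\Big(1-\frac\tau3+\frac\tau{15}\Big)r\le\Big(1-\frac\tau4\Big)r=(1-\epsilon)\,r .
\]
Finally, write $s=\exp_{s^\star}(u)$ with $\|u\|=r$. Since $n\perp u$, parts (b) and (a) of Lemma~\ref{lem:geo} give
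\[
f(s)-f(s^\star)=\tfrac12\|s-s^\star\|^2-\ip{n}{s-s^\star-u}\ge\tfrac12(0.7\,r)^2-\tfrac1{60}r^2\ge\tfrac19r^2 .\qedhere
\]
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:geo}
Let $s,s'\in S$, $\ell=d_S(s,s')$ and $u\in T_sS$. Then
\begin{enumerate}
\item[(a)] $\|\exp_s(u)-s-u\|\le\frac12\|u\|^2$;
\item[(b)] $\ell-\frac14\ell^2\le\|s-s'\|\le\ell$;
\item[(c)] $\|P_{s'}u\|\ge(1-\frac12\ell^2)\|u\|$, and $\|P_s-P_{s'}\|\le\ell$ in operator norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The curve $t\mapsto\exp_s(tu)$ has acceleration of norm at most $\|u\|^2$. Apply Taylor's formula.

(b) Let $m$ be the midpoint of a minimizing geodesic, so that $s=\exp_m(h)$ and $s'=\exp_m(-h)$ with $\|h\|=\ell/2$. By (a), $\|s-s'-2h\|\le\ell^2/4$, which gives the lower bound. The upper bound holds because a chord is no longer than its arc.

(c) The second fundamental form $\sff$ is symmetric and bilinear, and $\sff(v,v)$ is the acceleration of the geodesic with velocity $v$. So for unit tangent vectors $v,w$ at any point,
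\[
4\|\sff(v,w)\|=\|\sff(v+w,v+w)-\sff(v-w,v-w)\|\le\|v+w\|^2+\|v-w\|^2=4 .
\]
Assume $\|u\|=1$, and parallel transport $u$ along a unit-speed minimizing geodesic $\gamma$ from $s$ to $s'$. The transported field satisfies $\dot u(t)=\sff(\dot\gamma(t),u(t))$. It therefore ends at a unit vector $u'\in T_{s'}S$ with $\|u-u'\|\le\ell$. Hence $\|P_{s'}u\|\ge\ip{u}{u'}\ge1-\ell^2/2$.

The existence of $u'$ also shows $\|(I-P_{s'})P_s\|\le\ell$, and the same holds with $s,s'$ exchanged. The two terms on the right of
\[
P_s-P_{s'}=P_s(I-P_{s'})-(I-P_s)P_{s'}
\]
thus have norm at most $\ell$, and their ranges are orthogonal. So for every $y\in\R^D$,
\[
\|(P_s-P_{s'})y\|^2\le\ell^2\|(I-P_{s'})y\|^2+\ell^2\|P_{s'}y\|^2=\ell^2\|y\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[One step toward any target]\label{lem:step}
Let $s,q\in S$ satisfy $r:=d_S(s,q)\le1.1$ and $\eta:=\|P_s(x-q)\|\le1$. Then
\[
d_S(G(s),q)\le\Big(1-\frac\tau3\Big)r+2\tau\eta .
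\]
In particular, if $\Tmax\le\frac16$, then $G$ maps $B_1$ into itself.
\end{lemma}

\begin{proof}
Write $q=\exp_s(u)$ with $\|u\|=r$, and put $v=P_s(x-s)$. Then $\|v\|\le\eta+r$. Since $v-u=P_s(x-q)+P_s(q-s-u)$, Lemma~\ref{lem:geo}(a) gives
\[
\|v-u\|\le\eta+\tfrac12r^2\le\eta+0.55\,r .
\]
We compare $G(s)=\exp_s(\tau v)$ with $m=\exp_s(\tau u)$, which satisfies $d_S(m,q)=(1-\tau)r$. The path through $s$ shows that
\[
d_S(G(s),m)\le\tau\|v\|+\tau\|u\|\le L:=\tau(2r+\eta)\le\tfrac{3.2}{64}=0.05 .
\]
Applying Lemma~\ref{lem:geo}(b), and then (a) to both $G(s)$ and $m$, we get
\[
d_S(G(s),m)\le\|G(s)-m\|+\tfrac14L^2\le\tau\|v-u\|+\tfrac12L^2+\tfrac14L^2\le\tau\|v-u\|+0.05\,L .
\]
By the triangle inequality,
\[
d_S(G(s),q)\le(1-\tau)r+\tau(\eta+0.55\,r)+0.05\,\tau(2r+\eta)=(1-0.35\,\tau)r+1.05\,\tau\eta ,
\]
which implies the stated bound. For the last claim, take $q=\sn$ and $s\in B_1$. Then $r\le1$ and $\eta=\|P_sz\|\le\frac16$, so $d_S(G(s),\sn)\le1$.
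\end{proof}

\section{A Gr\"onwall Bound for the Tangent Bundle Process}\label{sec:noise}

This section bounds the noise along all tangent spaces in the basin. Its only geometric input is Lemma~\ref{lem:geo}.

\begin{theorem}\label{thm:noise}
For every $t\ge0$, with probability at least $1-e^{-t^2/2}$,
\[
\Tmax\le\sigma\big(392\sqrt d+t\big).
\]
\end{theorem}

\begin{proof}
Let $g,g'$ be independent $\mathcal N(0,I_D)$ vectors. For $0\le r\le1$, define
\[
M_r(g)=\max_{s\in B_r}\|P_sg\|,\qquad W(r)=\E M_r(g).
\]
Both are nondecreasing in $r$, and $W\le\sqrt D$. The function $M_1$ is $1$-Lipschitz, and $\Tmax$ has the law of $\sigma M_1(g)$. By Fact~\ref{fact:conc}, it suffices to prove $W(1)\le392\sqrt d$.

\medskip\noindent\emph{Tangent vectors control points.} Join $\sn$ to $s\in B_r$ by a unit-speed geodesic $\gamma$ of length $\ell\le r$. Since $\gamma(\rho)\in B_\rho$,
\[
\ip{s-\sn}{g}=\int_0^\ell\ip{\dot\gamma(\rho)}{g}\,d\rho\le\int_0^rM_\rho(g)\,d\rho .
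\]
Taking the maximum over $s$ and then the expectation gives
\begin{equation}\label{eq:points}
\E\max_{s\in B_r}\ip{s-\sn}{g}\le\int_0^rW(\rho)\,d\rho .
\end{equation}

\medskip\noindent\emph{Points control tangent vectors.} Let $U$ be the closed unit ball of $T_{\sn}S$. On $B_r\times U$, consider the Gaussian processes
\[
X_{s,w}=\ip{P_sw}{g},\qquad Y_{s,w}=\sqrt5\,\big(\ip{w}{g'}+\ip{s-\sn}{g}\big).
\]
For $s\in B_r$, Lemma~\ref{lem:geo}(c) gives $\|P_sw\|\ge\frac12\|w\|$ for all $w\in T_{\sn}S$. The dimensions agree, so $P_s$ maps $T_{\sn}S$ onto $T_sS$, and each unit vector of $T_sS$ equals $2P_sw$ for some $w\in U$. Hence $M_r(g)\le2\max X$.

Any $s,s'\in B_r$ have $d_S(s,s')\le2$, so $d_S(s,s')\le2\|s-s'\|$ by Lemma~\ref{lem:geo}(b). For $w,w'\in U$, Lemma~\ref{lem:geo}(c) and Cauchy--Schwarz then give
\[
\|P_sw-P_{s'}w'\|^2\le\big(\|w-w'\|+2\|s-s'\|\big)^2\le5\big(\|w-w'\|^2+\|s-s'\|^2\big).
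\]
The left side is $\E(X_{s,w}-X_{s',w'})^2$ and the right side is $\E(Y_{s,w}-Y_{s',w'})^2$. Moreover, $\E\max_{w\in U}\ip{w}{g'}=\E\|P_{\sn}g'\|\le\sqrt d$. So Fact~\ref{fact:sf} and \eqref{eq:points} yield
\[
W(r)\le2\,\E\max X\le2\,\E\max Y\le2\sqrt5\,\Big(\sqrt d+\int_0^rW(\rho)\,d\rho\Big).
\]

\medskip\noindent\emph{Gr\"onwall's inequality.} Call the last bracket $H(r)$. It is Lipschitz, with $H(0)=\sqrt d$ and $H'=W\le2\sqrt5\,H$ almost everywhere. Thus $e^{-2\sqrt5\,r}H(r)$ is nonincreasing, and
\[
W(1)\le2\sqrt5\,H(1)\le2\sqrt5\,e^{2\sqrt5}\sqrt d\le392\sqrt d .\qedhere
\]
\end{proof}

\section{Proof of Result \eqref{eq:nbhd}}\label{sec:nbhd}

Let $\sigma\le1/(2400\sqrt d)$. Theorem~\ref{thm:noise} with $t=8\sqrt d$ shows that, with probability at least $1-e^{-32d}$,
\[
\Tmax\le400\,\sigma\sqrt d\le\tfrac16 .
\]
On this event, Lemma~\ref{lem:step} keeps every iterate in $B_1$, for every $s^0\in B_1$. The same lemma, with $q=\sn$ and $\eta=\|P_{s^k}z\|\le\Tmax$, gives for all $k$
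\[
d_S(s^{k+1},\sn)\le\Big(1-\frac1{192}\Big)d_S(s^k,\sn)+\frac{\Tmax}{32}\le(1-\epsilon)\,d_S(s^k,\sn)+13\,\sigma\sqrt d .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
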